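# Open Set Label Shift with a Wrong Reference: The Minimax Risk and an Estimator That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-based methods for open set label shift replace the unseen out-of-distribution (OOD) class by a reference dataset, such as noised training images. We determine how well the target label distribution can be estimated when the true OOD class is only known to lie within $\chi^2$-divergence $\eta^2$ of the reference. For any number of classes and any calibrated classifier and detector, once the sample is large enough to estimate each class roughly, the minimax risk is given by an explicit eigenvalue formula. The formula is sharp up to constants under a tail condition on the detector, and up to logarithms without it. A polynomial-time estimator attains it from the frozen network outputs alone. In particular, the error can tend to zero while the reference stays wrong, even with no anchor set. We also characterize identifiability and adapt to unknown $\eta$.

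## 1. Introduction

A deployed classifier meets class frequencies that differ from those of its training set, and inputs from classes it has never seen. Correcting its predictions requires estimating the new frequencies from unlabeled data.

**Open Set Label Shift (OSLS)**: The $K$ in-distribution (ID) classes keep their conditional laws, their proportions change, and an OOD class appears [2]. Without information on that class the proportions are not identifiable.

**OSLS with a reference**: Ye et al. [1] supply this information through a frozen ID classifier $f$, a frozen detector $h$ and a reference OOD dataset. Their likelihood assumes that $h$ is the posterior against the true OOD class. Their ratio correction assumes that the reference reproduces that class's mean score. In their implementation, however, the reference consists of noised source images, and $h$ is rescaled against it. This leaves open the question on which the approach rests: what can be learned from a reference that is wrong?

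**Contributions**: Let $\mathbf c$ be the source label distribution, $u=1-h$ and $F=hf-u\mathbf c$. Let $\lambda_i$ denote the $i$-th smallest eigenvalue. We show that the minimax squared error for the importance weights is governed by

$$
\Psi=\max_{\omega\in\Delta^{K-1}}\ \sum_{i=1}^K\frac1{\lambda_i\!\left(\mathbb E\,\dfrac{FF^\top}{1/n+\eta^2\omega_i\,u}\right)},\tag{1}
$$

where the expectation is over pooled source and reference data. Our main contributions are:

- A finite-sample lower bound in terms of $\Psi$ for each fixed set of class-conditionals and reference. It covers estimators that retrain or know the source laws (Theorem 4.2).
- A matching polynomial-time estimator that uses only network outputs, with as many pooled points as target points (Algorithm 1).
- A necessary and sufficient condition for identifiability (Proposition 4.1), and adaptation to unknown $\eta$ at an iterated-logarithm cost (Corollary 4.3).

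## 2. Related Works

**Closed Set Label Shift** is usually estimated by EM [4] or moment matching [5]. Garg et al. [6] analyze both and explain the role of calibration.

**Open Set Label Shift** reduces for $K=1$ to mixture proportion estimation, which has no distribution-free rate [7] but has rates under an anchor set condition [8]. Garg et al. [2] use related support conditions for general $K$. Liu et al. [9] assume a parametric density ratio for the novel class. Dussap et al. [10] bound the effect of contamination on feature matching.

**Reference Mismatch** is studied by Hu et al. [3], the work closest to ours. They bound the error of a MAP-EM estimator through the Wasserstein distance between the reference and the true OOD class. No estimator is consistent over a fixed Wasserstein neighborhood (§3.2). Kalan and Kpotufe [11] study surrogate outliers in Neyman–Pearson classification, rather than for estimating proportions.

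**Minimax Theory** determines the risk of a single linear functional over a convex model [12, 13]. With known source laws, it brackets our risk within a factor $K$, and both ends can be polynomially loose (§5). For vector targets, Juditsky and Nemirovski [14] prove near-optimality of linear estimators under Gaussian noise and a known observation matrix. Here the matrix is unknown and the nuisance must be a nonnegative density.

We borrow several ideas. Weighting moments by variance plus possible misspecification appears in [15, 16]. We also use iterate averaging [17], Assouad's method [18], the median trick [19] and Lepski's method [20].

## 3. Problem Setup

### 3.1 Model setup

Let $P_1,\dots,P_K$ be the ID class-conditionals on $\mathcal X$, and let $\mathbf c\in\Delta^{K-1}$ be known and positive. Let $P_o$ be the reference law and $R$ the true OOD law. The *pool* and the *target* are

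$$
S=\tfrac12\sum_jc_jP_j+\tfrac12P_o,\qquad Q=\rho\sum_j\pi_jP_j+(1-\rho)R .
$$

We write $\mathbb E$ for integration under $S$ and $\mathbf E$ for expectation over the data.

**Definition 3.1 (OSLS estimation).** Given $f:\mathcal X\to\Delta^{K-1}$, $h:\mathcal X\to[0,1]$, and independent unlabeled i.i.d. samples of size $n$ from $S$ and from $Q$, estimate the importance weights
$$a_j=2\rho\pi_j/c_j,\qquad j=1,\dots,K,$$
under the loss $\|\hat a-a\|_2^2$.

These are the ID weights in the correction rule of [1]. They determine $\rho=\mathbf c\cdot a/2$ and, when $\rho>0$, also $\boldsymbol\pi$.

### 3.2 Assumptions

**Assumption 3.2 (Calibration against the reference).**
$$\tfrac12c_j\,dP_j=hf_j\,dS\quad\text{for all } j,\qquad \tfrac12\,dP_o=u\,dS .$$

This is the posterior assumption of [1], with the reference in place of the unobserved class.

**Assumption 3.3 (Coverage).** $\chi^2(R\,\|\,P_o)\le\eta^2$ and $a\in[0,W]^K$, where $W\ge2$ is fixed.

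Let $\Theta_\eta$ be the set of pairs $(a,R)$ satisfying this assumption. The value $\eta=0$ means an exact reference, but $\eta$ need not be small. For example, if a fraction $t$ of the reference is truly OOD and the rest is arbitrary, then $\eta^2=1/t$ is valid.

Our estimator sees only $(f(x),h(x))$. Its guarantee therefore needs the two assumptions only on the space of scores.

Closeness in total variation or Wasserstein distance cannot give consistency. The law $R=(1-t)P_o+tP_1$ tends to $P_o$ in these distances as $t\to0$, given finite moments. Yet it produces the same target as an exact reference with more mass on class 1.

**Lemma 3.4.** For $(a,R)\in\Theta_\eta$,
$$
\frac{dQ}{dS}=2u+a\cdot F+e,\qquad \mathbb E[e^2/u]\le2\eta^2.\tag{2}
$$
Moreover, $\mathbb EF=0$, $\mathbb Eu=\frac12$ and $\|F\|_1\le1$.

Throughout, $0/0=0$ and $x/0=\infty$ for $x>0$. Proofs are in Appendix A.

## 4. Proposed Method

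### 4.1 Method Overview

By (2), the mismatch $e$ must be small where the detector is confident that a point is ID. We therefore downweight other points at a *temperature* $\tau\ge0$:

$$
w_\tau=\frac1{1+\tau u},\qquad H(\tau)=\mathbb E[w_\tau FF^\top].
$$

Matching the moments of $w_\tau F$ gives an estimate of $a$. Raising $\tau$ trades bias for variance.

The $K$ directions each contribute their own variance, but they share one mismatch budget. Our estimator accordingly assigns different temperatures to different subspaces. The vector $\omega$ in (1) is the least favorable division of the budget.

### 4.2 Identifiability

**Proposition 4.1.** Let $\eta>0$. Under Assumption 3.2, $Q$ determines $a$ throughout $\Theta_\eta$ if and only if
$$\mathbb E[(v\cdot F)^2/u]=\infty\quad\text{for every }v\ne0 .$$

On a finite space, this says that $P_1,\dots,P_K$ are linearly independent outside the support of the reference. It is the weak positivity condition of [2], applied to the reference. Without a reference, weak positivity is not sufficient [2].

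### 4.3 The Minimax Risk

Put $\tau_0=n\eta^2$ and
$$\ell_i(t)=\frac1{n\,\lambda_i(H(t\tau_0))},\qquad\text{so that}\qquad\Psi=\max_{\omega\in\Delta^{K-1}}\sum_i\ell_i(\omega_i).$$

Two more quantities enter. The first measures the difficulty of the hardest single class:
$$\zeta=\frac1n\max_j\,[H(\tau_0)^{-1}]_{jj},$$
with $\zeta=\infty$ if the matrix is singular. The second measures how fast tempering removes information:
$$
\kappa=\sum_{j\ge0}(j+1)^32^{-j}\kappa_j,\qquad
\kappa_j=\sup_{0\le\tau\le\tau_0}\big\|H(\tau)^{-1/2}H(2^{-j}\tau)H(\tau)^{-1/2}\big\| .
$$

**Theorem 4.2 (Minimax risk).** There are an absolute constant $\varepsilon_0>0$ and a constant $C$ depending only on $W$ with the following property. Suppose that Assumption 3.2 holds and
$$
n\ge3,\qquad \eta^2\le n,\qquad \zeta\le\varepsilon_0/\log^3n .\tag{3}
$$
Then the output $\hat a$ of Algorithm 1 satisfies
$$
\frac{\Psi}{2\cdot10^4\,\kappa}\ \le\ \inf_{\tilde a}\sup_{\Theta_\eta}\mathbf E\|\tilde a-a\|^2\ \le\ \sup_{\Theta_\eta}\mathbf E\|\hat a-a\|^2\ \le\ C\kappa\,\Psi .
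$$
The infimum includes estimators that see raw inputs and know $P_1,\dots,P_K,P_o$. Furthermore:

1. In every case, $1\le\kappa\le C\log^4(2+n\eta^2)$.
2. Suppose that for some $A\ge1$ and $0\le\gamma<1$,
$$
\mathbb E[FF^\top\mathbb 1\{u\le Lx\}]\preceq AL^\gamma\,\mathbb E[FF^\top\mathbb 1\{u\le x\}]\quad\text{for all }x>0,\ L\ge1.\tag{4}
$$
Then $\kappa\le CA(1-\gamma)^{-4}$. The minimax risk is then of exact order $\Psi$, uniformly in $K$, $n$ and $\eta$.

Thus neither retraining nor unlimited source data improves the worst-case error by more than a factor $O(\kappa^2)$. At $\eta=0$, the theorem gives the order $\operatorname{tr}H(0)^{-1}/n$ for the exact-reference setting of [1].

### 4.4 Tempered Moment Matching

**Algorithm 1.**

**Input:** the two samples, $f$, $h$, $\mathbf c$, $\eta$, $W$.

**Initialize:** $G=\lceil\log_2K\rceil$, $T=\lceil\log_2n\rceil$, $m=\lfloor n/(4T)\rfloor$. For $g=0,\dots,G$, let $\tau_g=2^{-g}\tau_0$ and $w_g=w_{\tau_g}$.

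1. **Pilot.** Let $\hat H_g$ be the average of $w_gFF^\top$ over the first $\lceil n/2\rceil$ pool points. If any $\hat H_g$ is singular, output $0$.
2. **Temperatures.** For $\beta>0$, let $g_\beta(i)$ be the largest $g\in\{0,\dots,G\}$ with $\lambda_i(\hat H_g)\ge2^g/(n\beta)$. Let $\hat\beta$ be the smallest $\beta$ for which all $g_\beta(i)$ exist and $\sum_i2^{-g_\beta(i)}\le3$. Set $g(i)=g_{\hat\beta}(i)$.
3. **Subspaces.** For $i=K,\dots,1$, choose a unit vector $v_i$ in the span of eigenvectors $i,\dots,K$ of $\hat H_{g(i)}$, orthogonal to $v_{i+1},\dots,v_K$. Set $\Pi_g=\sum_{i:g(i)=g}v_iv_i^\top$.
4. **Moment equations.** Form $2T$ disjoint batches of size $m$ from the remaining pool points, with averages $\hat{\mathbb E}_t$. For each $g$, let $\hat\mu_g$ be the target average of $w_gF$. Starting from $x_0=0$, iterate
$$
x_t=x_{t-1}+\hat H_g^{-1}\Big(\hat\mu_g-\hat{\mathbb E}_t\big[w_gF\,(2u+F\cdot x_{t-1})\big]\Big),\qquad t=1,\dots,2T.
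$$
Let $\bar x_g$ be the mean of $x_T,\dots,x_{2T-1}$.

**Output:** the projection $\hat a$ of $\sum_g\Pi_g\bar x_g$ onto $[0,W]^K$.

Step 2 has at most $K(G+1)$ candidate values, and the vectors in Step 3 exist by counting dimensions. The running time is polynomial in $n$ and $K$. The fresh batches in Step 4 avoid the bias of inverting an estimated matrix, so we do not need $n\ge K^2$.

### 4.5 Unknown Mismatch

**Corollary 4.3 (Adaptation).** Suppose that Assumption 3.2 holds and that (3) holds at a level $\bar\eta$. Let $\bar\kappa$ be a known upper bound on $\kappa$ at that level. For $\delta\in(0,1)$, put
$$J=\lceil\log_2(2+n\bar\eta^2)\rceil,\qquad B=\lceil8\log((J+1)/\delta)\rceil .$$
There is an estimator using $Bn$ points from each sample, and not using $\eta$, such that for every $\eta\le\bar\eta$ and $(a,R)\in\Theta_\eta$,
$$\|\hat a-a\|^2\le C\bar\kappa\,\Psi(\eta)$$
with probability at least $1-\delta-n^{-2}$.

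Here $\Psi(\eta)$ is (1) at sample size $n$. It is at most $B$ times its value at sample size $Bn$.

### 4.6 Choice of OOD Reference Dataset

A useful reference covers the OOD class without covering the ID classes. Take $v=\mathbf 1$ in Proposition 4.1. Since
$$2\,\mathbb E[(\mathbf 1\cdot F)^2/u]=\chi^2\Big(\sum_jc_jP_j\,\Big\|\,P_o\Big),$$
identifiability fails for every $\eta>0$ whenever this divergence is finite. Making the reference too similar to the source therefore has a cost. At a given $\eta$, candidate references can be compared through (1) before any target data arrive.

## 5. Example and Comparison

**Rates**: Let $\mathcal X=\{1,\dots,K\}\times[0,1]$. Under $S$, let the first coordinate be uniform, and let the second be an independent $u\sim\mathrm{Beta}(\gamma,\gamma)$ with $0<\gamma<1$. Let $f$ be the one-hot code of the first coordinate and $h=1-u$. Define $P_j$ and $P_o$ by Assumption 3.2 with $c_j=1/K$. Since $u>0$ almost surely, no ID region is free of the reference.

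The eigenvalues of $H(\tau)$ are $\mathbb E[w_\tau h^2]/K$ on $\mathbf 1^\perp$ and $\mathbb E[w_\tau(h-u)^2]/K$ along $\mathbf 1$. Both have order $(1+\tau)^{-\gamma}/K$. Hence $\kappa\lesssim_\gamma1$, and $\zeta\asymp(K/n)(1+n\eta^2)^\gamma$. By concavity, a uniform $\omega$ attains (1) up to constants. Under (3), Theorem 4.2 gives

$$
\inf_{\tilde a}\sup_{\Theta_\eta}\frac1K\mathbf E\|\tilde a-a\|^2\ \asymp_{\gamma,W}\ \frac Kn+\eta^{2\gamma}\Big(\frac Kn\Big)^{1-\gamma}.
$$

Mismatch is free up to $\eta^2\asymp K/n$. Beyond that point it slows convergence but does not stop it.

**Estimators that trust the reference**: Take $\rho=\frac12$, $\boldsymbol\pi=\mathbf c$ and $dR/dP_o=1+t(h-\int h\,dP_o)$ with $t=\min(\eta,1)$. Started at the truth, the population EM update of [1] moves $\rho$ to
$$\int h\,dQ=\tfrac12+\tfrac t2\operatorname{Var}_{P_o}(h).$$
For every $\eta>0$, the truth is therefore not a fixed point, even with infinite data.

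**Scalar minimax theory**: In this example every unit direction has minimax risk of order $\zeta$. This follows from Lemma A.3 and (9) at $g=0$, and from §A.4 with a single sign. The scalar theory thus places the vector risk between $\zeta$ and $K\zeta$. For $n\eta^2\ge K$, the true order is $K^{1-\gamma}\zeta$.

## 6. Conclusion

A reference need not match the OOD class to support consistent estimation. Under $\chi^2$ coverage, its value is given by (1), and frozen networks suffice to realize that value.

The result assumes calibration against the reference and condition (3). Without a tail condition such as (4), a polylogarithmic gap remains. Our analysis concerns label proportions and does not cover learning the optimal ID/OOD decision boundary.

## Appendix A. Mathematical Proofs

Constants $C$ depend only on $W$ and may change between lines. The matrix norm is the operator norm.

### A.1 Proof of Lemma 3.4 and Proposition 4.1

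Let $r=dR/dP_o$. Assumption 3.2 and $2\rho=\mathbf c\cdot a$ give
$$dQ/dS=h\,a\cdot f+2(1-\rho)ur=2u+a\cdot F+e,\qquad e=2(1-\rho)u(r-1).$$
Hence $\mathbb E[e^2/u]=2(1-\rho)^2\chi^2(R\|P_o)\le2\eta^2$. Integrating Assumption 3.2 gives $\mathbb Eu=\frac12$ and $\mathbb EF=0$. Finally, $\|F\|_1\le h+u=1$. This proves Lemma 3.4.

**Lemma A.1 (Building alternatives).** Let $\|a-\mathbf 1\|_\infty\le\frac12$. Let $p:\mathcal X\to[0,\frac18]$ satisfy $\mathbb E[p^2/u]\le\eta^2/8$. Then
$$q=1+(a-\mathbf 1)\cdot F+p-2u\,\mathbb Ep$$
is the target density of some $(a,R)\in\Theta_\eta$, and $q\ge\frac14$.

*Proof.* Here $\rho\in[\frac14,\frac34]$. Put $e=p-2u\,\mathbb Ep$ and $dR/dS=2u+e/(1-\rho)$. This density is nonnegative and integrates to one. Since $\mathbb E[e^2/u]=\mathbb E[p^2/u]-2(\mathbb Ep)^2$,
$$\chi^2(R\|P_o)=\frac{\mathbb E[e^2/u]}{2(1-\rho)^2}\le\eta^2 .$$
The formula for $q$ follows from (2) and $2u+\mathbf 1\cdot F=1$. Finally, $q\ge1-\frac12-\frac14$. ∎

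For Proposition 4.1, suppose that two members with $a\ne a'$ have the same target. Then $(a-a')\cdot F=e'-e$, so the integral is finite for $v=a-a'$.

Conversely, suppose it is finite for some $v\neq0$. For small $t>0$, apply Lemma A.1 with
$$a_\pm=\mathbf 1\pm tv,\qquad p_\pm=t(|v\cdot F|\mp v\cdot F).$$
Since $\mathbb EF=0$, the two target densities coincide. ∎

### A.2 Basic Facts and Bounds on $\kappa$

For $0\le\tau'\le\tau$ with $\tau>0$, comparing the weights pointwise gives
$$
H(\tau)\preceq H(\tau')\preceq\min(\tau/\tau',\,1+\tau)\,H(\tau).\tag{5}
$$
Thus $\ell_i(t)$ is nondecreasing and $\ell_i(t)/t$ is nonincreasing. Also $1\le\kappa_j\le\min(2^j,1+\tau_0)$, which proves item 1 of Theorem 4.2.

For item 2, write
$$w_\tau=\int_0^\infty\mathbb 1\{\tau u\le x\}\,(1+x)^{-2}\,dx .$$
Then (4) gives $\kappa_j\le A2^{\gamma j}$, and the claim follows by summation.

Since $\|F\|_1\le1$, the triangle inequality gives
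$$
F^\top H(\tau)^{-1}F\le n\zeta\qquad(\tau\le\tau_0).\tag{6}
$$
Multiplying by $w_\tau$ and integrating shows that $K\le n\zeta$. For small $\varepsilon_0$, (3) therefore implies
$$K\le n,\qquad G\le T,\qquad m\ge n/(8T),\qquad T^3\zeta=O(\varepsilon_0).$$
Finally, $H(\tau)\preceq I$ gives $\Psi\ge K/n$.

### A.3 Proof of the Upper Bound in Theorem 4.2

We use the matrix Chernoff inequality [21, Theorem 1.1] in the following form. Take $N$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $L$. Their average has spectrum in $[\frac23,2]$, except with probability at most $2Ke^{-N/(18L)}$.

By (6) and (3), the event
$$\mathcal E=\big\{\tfrac23H(\tau_g)\preceq\hat H_g\preceq2H(\tau_g)\ \text{ for all }g\big\}$$
has probability at least $1-n^{-3}$. Its complement contributes at most $KW^2n^{-3}\le W^2\Psi$ to the risk. For the rest of this subsection, condition on a pilot sample in $\mathcal E$.

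**Step 1: The allocation.**

**Lemma A.2.** We have $\Psi/8\le\hat\beta\le2\Psi$. With $k_g=\operatorname{rank}\Pi_g$,
$$
\|\hat H_g^{-1/2}\Pi_g\|^2\le n\hat\beta\,2^{-g},\qquad\sum_gk_g2^{-g}\le3.\tag{7}
$$

*Proof.* Take $\beta=2\Psi$. On $\mathcal E$, level $g$ is admissible for index $i$ whenever $\ell_i(2^{-g})\le\Psi2^{-g}$. In particular, level $0$ is always admissible.

For each $i$ with $g_\beta(i)<G$, put $t_i=2^{-g_\beta(i)-1}$. Then $\ell_i(t_i)>\Psi t_i$. If their sum $s$ were at least one, (5) would give
$$\sum_i\ell_i(t_i/s)\ge\sum_i\ell_i(t_i)/s>\Psi,$$
contradicting the definition of $\Psi$. So $s<1$ and $\sum_i2^{-g_\beta(i)}\le2s+K2^{-G}\le3$. Hence $\hat\beta\le2\Psi$.

Next, $\ell_i(2^{-g(i)})\le2\hat\beta\,2^{-g(i)}$ on $\mathcal E$. By (5), $\ell_i(\omega_i)\le2\hat\beta(2^{-g(i)}+\omega_i)$ for every $\omega$. Summing gives $\Psi\le8\hat\beta$.

Finally, the range of $\Pi_g$ lies in the span of eigenvectors of $\hat H_g$ with eigenvalue at least $2^g/(n\hat\beta)$. Together with the definition of $\hat\beta$, this gives (7). ∎

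**Step 2: The sampling error.** Define the bias at level $g$ by
$$D_g=H(\tau_g)^{-1}\mathbb E[w_gFe].$$

**Lemma A.3.** For every orthogonal projection $\Pi$ of rank $k$ determined by the pilot,
$$
\mathbf E\|\Pi(\bar x_g-a-D_g)\|^2\le\frac Cn\,\|\hat H_g^{-1/2}\Pi\|^2\Big(k+\frac{2^g}T\Big).
$$

*Proof.* Drop the index $g$ from $w_g$, $\hat H_g$ and $\hat\mu_g$. Set
$$z=\sqrt w\,\hat H^{-1/2}F,\qquad M=\mathbb E[zz^\top],\qquad y_t=\hat H^{1/2}(x_t-a).$$
On $\mathcal E$ we have $\|I-M\|\le\frac12$ and $\|z\|^2\le\frac32n\zeta$. By (2),
$$
y_t=(I-M)y_{t-1}+d+\xi_0+\xi_t,\tag{8}
$$
where
$$
d=\mathbb E[\sqrt w\,ze],\qquad
\xi_0=\hat H^{-1/2}(\hat\mu-\mathbf E\hat\mu),\qquad
\xi_t=(\mathbb E-\hat{\mathbb E}_t)\big[\sqrt w\,z\,(2u+F\cdot x_{t-1})\big].
$$
For $t\ge1$, $\xi_t$ has mean zero given the target sample and the earlier batches. For $A\succeq0$, put
$$N(A)=\operatorname{tr}A+2^g\|A\| .$$

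*Mismatch.* Since $\eta^2wu\le2^g/n$, Cauchy–Schwarz and (2) give, for any function $\phi$,
$$
\mathbb E\big|\sqrt w\,\phi\,e\big|\le\big(2^{g+1}\,\mathbb E\phi^2/n\big)^{1/2}.\tag{9}
$$
Taking $\phi=v\cdot z$ for unit vectors $v$ yields $\|d\|^2\le3\cdot2^g/n$.

*Target noise.* We have
$$n\,\mathbf E[\xi_0^\top A\xi_0]\le\mathbb E\big[w\,z^\top Az\,(2+W+|e|)\big].$$
In the term with $|e|$, bound one factor $\|A^{1/2}z\|$ by $(\frac32n\zeta\|A\|)^{1/2}$ and apply (9) to the other. That term is at most $C(\zeta\,2^g\|A\|\operatorname{tr}A)^{1/2}$. Therefore
$$
\mathbf E[\xi_0^\top A\xi_0]\le\frac Cn\big(\operatorname{tr}A+\sqrt\zeta\,N(A)\big).\tag{10}
$$

*Pool noise.* Use the identity
$$\sqrt w\,(2u+F\cdot x_{t-1})=\sqrt w\,(2u+F\cdot a)+z\cdot y_{t-1}.$$
With $A'=\mathbb E[(z^\top Az)\,zz^\top]$, it gives
$$
\mathbf E[\xi_t^\top A\xi_t]\le\frac1m\Big(C\operatorname{tr}A+2\,\mathbf E[y_{t-1}^\top A'y_{t-1}]\Big),
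\qquad N(A')\le\tfrac94n\zeta\,N(A).\tag{11}
$$
The second inequality holds separately for the trace and for the operator norm.

*Contraction.* For a random vector $y$, define
$$|y|_*^2=\sup_{A\succeq0,\ A\neq0}\frac{\mathbf E[y^\top Ay]}{N(A)} .$$
This is a norm, and $|(I-M)y|_*\le\frac12|y|_*$. The preceding bounds give $|d|_*+|\xi_0|_*\le C/\sqrt n$. Since $n\zeta/m\le8T\zeta$ is small, (11) gives
$$|\xi_t|_*\le C/\sqrt m+\tfrac15|y_{t-1}|_* .$$
Thus $|y_t|_*\le0.7\,|y_{t-1}|_*+C/\sqrt m$. Also $|y_0|_*^2\le a^\top\hat Ha\le W^2$. Hence $|y_t|_*^2\le C/m$ for all $t\ge T$.

*Averaging.* Let $\bar y=\hat H^{1/2}(\bar x_g-a)$. Summing (8) over $t=T+1,\dots,2T$ gives $M\bar y=d+r$, where
$$r=\xi_0+\frac1T\sum_{t=T+1}^{2T}\xi_t+\frac{y_T-y_{2T}}T .$$
Apply (10), (11) and orthogonality of martingale differences:
$$
\mathbf E[r^\top Ar]\le\frac Cn\Big(\operatorname{tr}A+\big(\sqrt\zeta+T\zeta+T^{-1}\big)N(A)\Big)\le\frac Cn\Big(\operatorname{tr}A+\frac{2^g\|A\|}T\Big).
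$$
Finally, $\bar x_g-a-D_g=\hat H^{-1/2}M^{-1}r$. Take $A=M^{-1}\hat H^{-1/2}\Pi\hat H^{-1/2}M^{-1}$, which has rank $k$ and norm at most $4\|\hat H^{-1/2}\Pi\|^2$. ∎

By Lemma A.3, (7) and $G\le T$,
$$
\sum_g\mathbf E\|\Pi_g(\bar x_g-a-D_g)\|^2\le C\hat\beta\sum_g\big(k_g2^{-g}+T^{-1}\big)\le C\hat\beta.\tag{12}
$$

**Step 3: The biases share one budget.** If $\eta=0$, every $D_g$ vanishes. Otherwise, for $s\in\mathbb Z$ put
$$U_s=\{2^{s-1}<\tau_0u\le2^s\},\qquad\theta_s^2=\mathbb E[\mathbb 1_{U_s}e^2/u].$$
Then $\sum_s\theta_s^2\le2\eta^2$, and $e$ vanishes outside these sets. On $U_{g+j}$,
$$
\tau_gu\,w_g^2\le
\begin{cases}
2^j\,w_g,&j\le0,\\
2^{2-j}\,w_{2^{-j}\tau_g},&j>0.
\end{cases}
$$
Define $\alpha_j^2=2^j$ for $j\le0$ and $\alpha_j^2=2^{2-j}\kappa_j$ for $j>0$. By Cauchy–Schwarz, $(\sum_j\alpha_j)^2\le C\kappa$.

Let $v$ be a unit vector in the range of $\Pi_g$, and put $x=H(\tau_g)^{-1}v$. By (7),
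$$x^\top H(\tau_g)x\le2n\hat\beta\,2^{-g}=2\hat\beta\tau_g/\eta^2 .$$
Cauchy–Schwarz on each $U_s$ now gives
$$
|v\cdot D_g|\le\sum_s\theta_s\Big(\mathbb E\big[\mathbb 1_{U_s}u\,w_g^2\,(x\cdot F)^2\big]\Big)^{1/2}\le\frac{(2\hat\beta)^{1/2}}\eta\sum_s\alpha_{s-g}\,\theta_s .
$$
Take the supremum over $v$, square, and sum over $g$. Young's convolution inequality yields
$$
\sum_g\|\Pi_gD_g\|^2\le4\hat\beta\Big(\sum_j\alpha_j\Big)^2\le C\kappa\hat\beta.\tag{13}
$$

The $\Pi_g$ are mutually orthogonal and sum to $I$. Projection onto $[0,W]^K$ cannot increase the error. So (12), (13) and $\hat\beta\le2\Psi$ prove the upper bound. ∎

### A.4 Proof of the Lower Bound in Theorem 4.2

We perturb $a$ along $K$ orthogonal directions and let the OOD class cancel most of the effect. Clipping keeps its density nonnegative. The source laws stay fixed, so the pool sample carries no information about the perturbation.

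**Step 1: Directions.** Let $\omega$ attain $\Psi$. In this subsection, let $g(i)$ be the largest $g\le G$ with $2^{-g}\ge\omega_i$. Put $I_g=\{i:g(i)=g\}$ and $L_i=\ell_i(2^{-g(i)})$. Then
$$\sum_i2^{-g(i)}\le3,\qquad\sum_iL_i\ge\Psi .$$

For $i=1,\dots,K$, choose a unit vector $v_i$ in the span of eigenvectors $1,\dots,i$ of $H(\tau_{g(i)})$, orthogonal to $v_1,\dots,v_{i-1}$. We claim that
$$
\sum_{i\in I_g}L_i\,v_iv_i^\top\preceq\frac1nH(\tau_g)^{-1}.\tag{14}
$$
Write $\lambda_l=\lambda_l(H(\tau_g))$ and $1/\lambda_{K+1}=0$. Then $n$ times the left side equals
$$\sum_l\Big(\frac1{\lambda_l}-\frac1{\lambda_{l+1}}\Big)\sum_{i\in I_g,\ i\le l}v_iv_i^\top .$$
The inner sum is dominated by the projection onto the first $l$ eigenvectors, which proves (14).

Set $\varepsilon^2=10^{-4}/\kappa$. For $\sigma$ uniform on $\{\pm1\}^K$, define
$$a_\sigma=\mathbf 1+\varepsilon\sum_i\sigma_i\sqrt{L_i}\,v_i,\qquad\phi_i=\varepsilon\sqrt{L_i}\;v_i\cdot F .$$
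The choice of $v_i$, together with (14) and (6), gives
$$
\mathbb E[w_{g(i)}\phi_i^2]\le\varepsilon^2/n,\qquad V_g:=\sum_{i\in I_g}\phi_i^2\le\zeta.\tag{15}
$$
Let $\mathcal A=\{\sigma:\|a_\sigma-\mathbf 1\|_\infty\le\frac12\}$. By (14), each coordinate of $a_\sigma-\mathbf 1$ is a Rademacher sum with variance at most $(G+1)\zeta$. Hoeffding's inequality and (3) give
$$\Pr(\sigma\notin\mathcal A)\le2K\exp\Big(-\frac1{8(G+1)\zeta}\Big)\le\frac18 .$$

**Step 2: The OOD class.** Define a function $j_g$ on $\mathcal X$ by $j_g=\lceil\log_2(\tau_gu)\rceil$ where $\tau_gu>1$, and $j_g=0$ elsewhere. Put
$$X_g=\sum_{i\in I_g}\sigma_i\phi_i,\qquad b_g=(2j_gV_g)^{1/2},\qquad b=\sum_gb_g .$$
Let $Y_g$ be $X_g$ clipped to $[-b_g,b_g]$, and set
$$p_\sigma=\sum_g(b_g-Y_g)\in[0,2b].$$
Since $\tau_0\le n^2$, we have $j_g\le2T$. Thus $b\le(G+1)\sqrt{4T\zeta}\le\frac1{16}$ for small $\varepsilon_0$.

At any point of $\mathcal X$, the positive values among $j_0,\dots,j_G$ are distinct. Cauchy–Schwarz with weights $j_g^{-2}$ therefore gives
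$$b^2\le4\sum_gj_g^3V_g .$$
On $\{j_g=j\}$ with $j\ge1$, we have $1/u\le2^{2-j}\tau_g\,w_{2^{-j}\tau_g}$. So for $i\in I_g$, (15) implies
$$
\mathbb E[j_g^3\phi_i^2/u]\le\sum_{j\ge1}j^3\,2^{2-j}\tau_g\,\kappa_j\,\frac{\varepsilon^2}n\le4\kappa\varepsilon^2\eta^2\,2^{-g}.
$$
Summing over $i$ gives
$$\mathbb E[p_\sigma^2/u]\le192\,\kappa\varepsilon^2\eta^2\le\eta^2/8 .$$
By Lemma A.1, every $\sigma\in\mathcal A$ defines a member of $\Theta_\eta$ with weights $a_\sigma$ and target density
$$q_\sigma=1+b+\sum_g(X_g-Y_g)-2u\,\mathbb Ep_\sigma\ \ge\ \tfrac14 .$$

**Step 3: Neighbors are hard to distinguish.** At each point of $\mathcal X$, Hoeffding's inequality gives
$$\Pr_\sigma(|X_g|>b_g)\le2e^{-j_g}\le4w_g .$$

Fix $i\in I_g$, and let $\sigma'$ be $\sigma$ with sign $i$ flipped. Let $Z$ be the value of $X_g-Y_g$ at $\sigma$ minus its value at $\sigma'$. Then $|Z|\le2|\phi_i|$, and $Z=0$ unless $|X_g|>b_g$ at one of the two sign vectors. By (15),
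$$\mathbb E_\sigma\mathbb EZ^2\le32\,\mathbb E[w_g\phi_i^2]\le32\varepsilon^2/n .$$

Suppose $\sigma,\sigma'\in\mathcal A$. Both densities integrate to one, so $q_\sigma-q_{\sigma'}=Z-2u\,\mathbb EZ$. Consequently,
$$\mathrm{KL}(Q_\sigma\|Q_{\sigma'})\le4\,\mathbb E(q_\sigma-q_{\sigma'})^2\le36\,\mathbb EZ^2 .$$
Write $\mathrm{TV}_i$ for the total variation distance between the two $n$-fold products. Pinsker's and Jensen's inequalities give
$$\mathbb E_\sigma\big[\mathbb 1\{\sigma,\sigma'\in\mathcal A\}\,\mathrm{TV}_i\big]\le24\varepsilon\le\tfrac14 .$$

The values $v_i\cdot a_\sigma$ and $v_i\cdot a_{\sigma'}$ differ by $2\varepsilon\sqrt{L_i}$. For any estimator, the average of its two mean squared errors in direction $v_i$ is therefore at least $\varepsilon^2L_i(1-\mathrm{TV}_i)$. Both sign vectors lie in $\mathcal A$ with probability at least $\frac34$. Averaging over $\sigma$ and summing over the orthonormal directions gives
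$$
\sup_{\Theta_\eta}\mathbf E\|\tilde a-a\|^2\ \ge\ \sum_i\varepsilon^2L_i\Big(\frac34-\frac14\Big)\ \ge\ \frac\Psi{2\cdot10^4\,\kappa}.\qquad∎
$$

### A.5 Proof of Corollary 4.3

Let $\eta_j^2=2^{-j}\bar\eta^2$ for $j=0,\dots,J$. Both $\zeta$ and $\kappa$ are nondecreasing in $\eta$, so Theorem 4.2 applies at every $\eta_j$. Call its upper constant $C_1$.

Split the data into $B$ blocks, and run Algorithm 1 on each block at each level. Let $\hat\beta_j$ come from the first block, and set $r_j^2=32C_1\bar\kappa\hat\beta_j$. By Lemma A.2, with probability at least $1-n^{-2}$,
$$4C_1\bar\kappa\,\Psi(\eta_j)\le r_j^2\le64C_1\bar\kappa\,\Psi(\eta_j)\quad\text{for all }j .$$
At level $j$, let $\tilde a_j$ be a block estimate within $2r_j$ of more than half of the block estimates. If none exists, choose any block estimate.

Let $j^*$ be the largest $j$ with $\eta_j\ge\eta$. For $j\le j^*$, Markov's inequality shows that each block has squared error at most $4C_1\bar\kappa\Psi(\eta_j)$ with probability at least $\frac34$. By Hoeffding's inequality, a strict majority of blocks does so at every such level, except with probability $(J+1)e^{-B/8}\le\delta$. On these events,
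$$\|\tilde a_j-a\|\le3r_j\quad\text{for all }j\le j^*.$$

Let $\hat\jmath$ be the largest index such that the balls with centers $\tilde a_j$ and radii $3r_j$, $j\le\hat\jmath$, intersect pairwise. Output the center of the smallest of them. Since $\hat\jmath\ge j^*$, the error is at most $9r_{j^*}$.

Finally, either $\eta_{j^*}^2\le2\eta^2$, or $j^*=J$ and $n\eta_J^2\le1$. In both cases (5) gives $\Psi(\eta_{j^*})\le2\Psi(\eta)$. ∎
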